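# Evaluating the layered media Green's function: algorithm and complexity lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the bit complexity of one value of the scalar Helmholtz Green's function of a lossless, piecewise constant layered medium in two or three dimensions. Let the data be rational numbers of total length $s$, and let $T$ be the optical thickness of the finite layers. We give an algorithm that reaches absolute error $2^{-b}$ in $(1+T)(s+b)^{O(1)}$ operations. Its cost is polylogarithmic in the source-target distance, and is polynomial in $s+b$ for two layers at every frequency. We then show that for three layers the problem is #P-hard, if the thickness, range and contrast may be exponentially large. For four layers the wave numbers can be fixed in advance, at any rational values $k_1=k_3<k_2<k_4$. Finally, if the number of layers may grow and the randomized strong exponential time hypothesis holds, the factor $1+T$ cannot be replaced by $(1+T)^{1-\delta}$ for any $\delta>0$.

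## 1. Introduction

Integral equation methods built on the layered media Green's function need values of that function, and each value is a Sommerfeld integral [1]. Take, for instance, a slab of thickness $d$ and wave number $k$ between two half-spaces of wave number $K$. For two points a distance $x$ apart on its midline,

$$
G=\frac{i}{2\pi}\int_0^\infty \frac{1+re^{i\gamma d}}{1-re^{i\gamma d}}\,\frac{\cos\lambda x}{\gamma}\,d\lambda,\qquad \gamma=\sqrt{k^2-\lambda^2},\quad r=\frac{\gamma-\sqrt{K^2-\lambda^2}}{\gamma+\sqrt{K^2-\lambda^2}} .
$$

The integrand oscillates because of both the range $x$ and the thickness $d$. Cho and Huang [2] turned the evanescent part of the contour into an *alternative direction*, and left the search for optimal representations of this kind as future work. Direct quadrature of the remaining part has a cost that grows with the range. Turning the whole contour gives a sum over modes [1], whose number grows with the thickness.

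Closed forms made of complex images [3, 4] aim to remove both costs, and hybrid representations [5, 6] treat points near an interface. Fast multipole methods [2, 7, 8] reduce the number of Sommerfeld integrals but still evaluate them. To our knowledge, there has been no worst-case bound polylogarithmic in the range for all stacks, and no lower bound that applies to all algorithms.

This paper answers two questions: (a) can the cost of the range always be removed, and (b) can the cost of the thickness be removed too? We consider real wave numbers, with the field and its normal derivative continuous across interfaces.

Firstly, the answer to (a) is yes. Theorem 1 gives a cost linear in the optical thickness $T$ and polynomial in the number of input and output bits. It assumes nothing about the positions of poles, branch points or saddle points.

Secondly, under standard complexity assumptions the answer to (b) is no.

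- **Three layers are #P-hard** (Theorem 2). The hard instances have exponentially large thickness, range and contrast. With a fourth layer the contrast can be fixed and arbitrarily weak. The counting problem is encoded in the range alone, so polynomial-size tables precomputed for the medium do not help unless $\mathrm{NP}\subset\mathrm{P/poly}$.
- **The exponent of $T$ is optimal** when the number of layers may grow, assuming the randomized strong exponential time hypothesis (Theorem 3). Here the contrast is arbitrarily weak and the range is comparable with the thickness.

Several ingredients have precedents. Lemma 4 is a bit complexity version of numerical steepest descent [9], and shares with PathFinder [10] the idea of isolating the stationary points of a polynomial phase. Our mode sums are exponential sums with polynomial phase. Hiary [11] evaluated such sums quickly for quadratic phases, and Cai, Chen, Lipton and Lu [12] proved hardness for complete sums in many variables. Encoding Boolean choices by residues goes back to Manders and Adleman [13] and Plaisted [14]. Lemma 6 uses modulus-amplifying polynomials, as in Toda [15].

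We work in two dimensions (2-D) until the last section. Section 2 contains the algorithm. Section 3 introduces the media used for the lower bounds, and Section 4 analyzes them. Section 5 extends the theorems to three dimensions.

## 2. Evaluating 2-D Layered Media Green's Functions at Any Range

### 2.1. Algorithm Building Blocks

**Layered Media Green's Function.** There are $L\ge2$ layers, numbered upward, with wave numbers $k_j>0$ and interfaces $y_1<\dots<y_{L-1}$. Put

$$
d_j=y_j-y_{j-1},\qquad T=\sum_{j=2}^{L-1}k_jd_j,\qquad \gamma_j=\sqrt{k_j^2-\lambda^2},
$$

where $\gamma_j$ lies in the first quadrant when $\lambda$ lies in the fourth. Let $u_\pm$ be the $C^1$ solutions of $u''+(k(y)^2-\lambda^2)u=0$ with $u_+=e^{i\gamma_L(y-y_{L-1})}$ in the top layer and $u_-=e^{-i\gamma_1(y-y_1)}$ in the bottom layer.

For a source $(0,y')$ and a different target $(x,y)$ with $x\ge0$, the outgoing Green's function is

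$$
G=\frac1{2\pi}\sum_\pm\int_\Gamma g(\lambda;y,y')e^{\pm i\lambda x}d\lambda,\qquad g=-\frac{u_+(\max(y,y'))\,u_-(\min(y,y'))}{u_+'u_--u_+u_-'} . \tag{1}
$$

The path $\Gamma$ starts at $0$, passes through the fourth quadrant, and joins the real axis beyond $k_{\max}$.

The numbers $k_j,y_j,x,y,y'$ are rational, with total binary length $s$. *Evaluating* $G$ means computing it with absolute error at most $2^{-b}$. We write "poly" for $(s+b)^{O(1)}$.

We use two standard facts. All roots of a polynomial over $\mathbb Q(i)$ can be approximated in time polynomial in its dense encoding and the number of bits requested [16]. A function analytic and bounded by $2^n$ on a disc agrees within $2^{-n}$, on the concentric disc of a quarter of the radius, with a Taylor polynomial of degree $O(n)$. The coefficients are obtained from $O(n)$ values by the trapezoidal rule.

**The Evanescent Tail.** The tail is bounded by turning the contour, as in [2].

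**Lemma 1 (Tail).** *If $\Lambda\ge2k_{\max}$ and $\rho=\max(x,|y-y'|)$, the part of (1) beyond $\Lambda$ is $O(1/(\Lambda\rho))$.*

*Proof.* For $\operatorname{Re}\lambda>k_{\max}$, expand $g$ in powers of the potential $k(y)^2$ about the kernel $e^{-\lambda|y-y'|}/(2\lambda)$. The series is dominated termwise by the series with $\operatorname{Re}\lambda$ and $k_{\max}$ in place of $\lambda$ and $k(y)$. So $g$ is analytic there, and

$$
|g|\le \frac{e^{-\nu|y-y'|}}{2\nu},\qquad \nu=\sqrt{(\operatorname{Re}\lambda)^2-k_{\max}^2}. \tag{2}
$$

If $\rho=x$, move the two integrals to the rays $\Lambda\pm i[0,\infty)$. Otherwise integrate (2) on the real axis. ∎

**Reduction to the Stack.** Let $\bar y,\bar y'$ be the points of $[y_1,y_{L-1}]$ nearest to $y,y'$. Let $h_-$ and $h_+$ be the total distances by which the two points lie below and above this interval. Then

$$
g(y,y')=g(\bar y,\bar y')e^{i(\gamma_1h_-+\gamma_Lh_+)}+\frac{i}{2\gamma_j}\Big(e^{i\gamma_j|y-y'|}-e^{i\gamma_j(h_-+h_+)}\Big), \tag{3}
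$$

where the last term is present only if both points lie in the same half-space $j\in\{1,L\}$. We add $\bar y,\bar y'$ to the list of interfaces, which does not change $T$. Call them $y_p\le y_q$.

**Normalized Transfer Matrices.** Define

$$
\mathsf P_j^\pm=e^{i\gamma_jd_j}\begin{pmatrix}\cos\gamma_jd_j&\pm\gamma_j^{-1}\sin\gamma_jd_j\\ \mp\gamma_j\sin\gamma_jd_j&\cos\gamma_jd_j\end{pmatrix},\qquad \varphi_j(u,u')=u'+i\gamma_ju .
$$

The entries are affine functions of $e^{2i\gamma_jd_j}$. Set $v_{L-1}=(1,i\gamma_L)$ and $v_{j-1}=\mathsf P_j^-v_j$. Set $w_1=(1,-i\gamma_1)$ and $w_j=\mathsf P_j^+w_{j-1}$. These are rescaled Cauchy data of $u_+$ and $u_-$, so $g(\bar y,\bar y')=A/W$ with

$$
A=-(v_q)_1(w_p)_1\prod_{p<j\le q}e^{i\gamma_jd_j},\qquad W=\varphi_1(v_1).
$$

The following bounds do not depend on the thicknesses.

**Lemma 2 (Denominator).** *Let $\lambda$ be in the closed fourth quadrant and $0<\mu\le1/2$. If $\operatorname{Re}\gamma_j\ge\mu$ and $|\gamma_j|\le1/\mu$ for all $j$, then $|A|+|W|^{-1}\le\mu^{-O(L)}$.*

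*Proof.* The bound on $A$ follows from $|e^{i\gamma_jd_j}|\le1$.

The flux $\operatorname{Im}(u_+'\bar u_+)$ is positive at $y_{L-1}$ and has derivative $\operatorname{Im}(\lambda^2)|u_+|^2\le0$. So every $v_j$ has nonnegative flux. If $v=(u,u')$ has nonnegative flux, then $\operatorname{Im}(\varphi_j(v)\bar u)\ge\mu|u|^2$, and hence

$$
\tfrac12\mu^2\|v\|_\infty\le|\varphi_j(v)|\le2\mu^{-1}\|v\|_\infty .
$$

A direct calculation gives $\varphi_j(\mathsf P_j^-v)=\varphi_j(v)$. Thus $\|v_{j-1}\|_\infty\ge\mu^3\|v_j\|_\infty/4$, and the bound on $W$ follows. ∎

**Contour and Panels.** Choose $\Lambda=2^{\rm poly}$ so that the tail is at most $2^{-b-2}$. Take the path $0\to-i\eta\to\Lambda-i\eta\to\Lambda$, with $\eta\le k_{\min}$ and $\eta x\le1$. On the two vertical pieces, Lemma 2, (2) and (3) bound the integrand by $2^{\rm poly}$ independently of $\eta$. So a choice $\eta=2^{-\rm poly}$ makes their total contribution at most $2^{-b-2}$.

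On the horizontal piece $\lambda=t-i\eta$, we have $\operatorname{Re}\gamma_j\ge k_j/2$ for $t\le k_j/2$. For larger $t$ we use $\operatorname{Re}\gamma_j\operatorname{Im}\gamma_j=t\eta$. Lemma 2 then gives $|W|\ge2^{-\rm poly}$ on this piece.

**Definition 1 (Panel).** Let $I$ be a dyadic subinterval of $[0,\Lambda]$ with center $c$, and put $\delta_j=|c-i\eta-k_j|$. Call $I$ *admissible* if

1. $|I|\le\delta_j/8$ for every $j$, and
2. $|I|^2k_jd_j^2\le\delta_j$ for every finite layer with $c<k_j$.

A *panel* is a maximal admissible interval.

**Lemma 3 (Panels).** *There are at most $(1+T)\,\mathrm{poly}$ panels. For each panel, all $\gamma_j^{\pm1}$, $A$ and $W$ are analytic and bounded by $2^{\rm poly}$ on the disc $\Delta$ with center $c-i\eta$ and radius $2|I|$.*

*Proof.* Since $\delta_j\ge\eta$, bisection stops after polynomially many levels. Fix $j$ and a level with intervals of length $h$. Condition 1 fails for $O(1)$ intervals. Condition 2 can fail only if

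$$
0<k_j-c<\min(k_j,h^2k_jd_j^2)\le hk_jd_j ,
$$

so it fails for at most $1+k_jd_j$ intervals. This gives the count.

On $\Delta$, each of $\lambda\pm k_j$ differs from its central value by a relative amount at most $1/4$. So $\gamma_j$ is analytic, its modulus changes by a bounded factor, and its argument changes by less than $\pi/6$.

It remains to bound $e^{i\gamma_jd_j}$. If $c\ge k_j$, then $\arg\gamma_j\in[\pi/6,\pi/2]$ at the center, so $\operatorname{Im}\gamma_j>0$ on $\Delta$. If $c<k_j$, then $|\gamma_j'|=|\lambda/\gamma_j|=O(\sqrt{k_j/\delta_j})$. By condition 2, $\gamma_jd_j$ varies by $O(1)$ on $\Delta$. In both cases $e^{i\gamma_jd_j}=O(1)$. ∎

**Alternative Directions on a Panel.** A panel may still contain exponentially many oscillations, and poles may be very close to it.

**Lemma 4 (Panel Integral).** *Let $A,W,\Phi\in\mathbb Q(i)[t]$ have degrees and coefficient lengths at most $n$. Suppose $|W|\ge2^{-n}$ and $\operatorname{Im}\Phi\ge-2$ on $[-1,1]$. Then $\int_{-1}^1(A/W)e^{i\Phi}dt$ can be computed within $2^{-n}$ in time $n^{O(1)}$.*

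*Proof.* Let $C$ be a large constant. Approximate the roots of $W$, and those of $\Phi'$ unless $\Phi'\equiv0$. Bisect until each interval $[c-h,c+h]$ either has all roots at distance at least $1000nh$ from $c$, or has $h\le2^{-Cn}$. Only $O(n^2)$ intervals are split at each level. The integrand is $2^{O(n)}$, so the intervals that fail the distance test at the last level can be discarded.

For any other interval, factorization shows that $W$ and $\Phi'$ stay within one percent of their central values on $|t-c|\le8h$. So $A/W=2^{O(n)}$ on this disc. Put $\Omega=h\Phi'(c)$.

If $|\Omega|\le Cn$, the whole integrand is $2^{O(n)}$ on the disc, and we integrate its Taylor polynomial.

Otherwise, translate the interval by $iCnh/\Omega$. This increases $\operatorname{Im}\Phi$ by at least $0.99Cn$, so the translated integral is negligible. By Cauchy's theorem, only the two connecting segments remain. On the disc of radius $4Cnh/|\Omega|$ about either original endpoint, $\Phi$ varies by $O(n)$. Taylor polynomials therefore handle these segments too. ∎

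### 2.2. Algorithm Pseudocode

> **Algorithm 1: One value of the layered media Green's function**
>
> **Step 1.** Choose $\Lambda$ and $\eta$, and generate the panels by bisection.
>
> **Step 2.** On each shifted panel $I-i\eta$, use (3) to write the integrand of (1) as at most six terms $(A/W)e^{i\Phi}$. Here $\Phi$ is $\pm\lambda x$ plus a nonnegative combination of $\gamma_1$ and $\gamma_L$. In the half-space terms, take $A=\pm i/2$ and $W=\gamma_j$.
>
> **Step 3.** Replace $A,W,\Phi$ by Taylor polynomials and apply Lemma 4.
>
> **Step 4.** Add the results.

### 2.3. Algorithm Complexity

**Theorem 1.** *Algorithm 1 evaluates $G$ in $(1+T)(s+b)^{O(1)}$ bit operations. In particular, two-layer media need only polynomial time. For any number of layers, $G$ can be evaluated in polynomial time with a #P oracle.*

*Proof.* On each shifted panel, $|W|\ge2^{-\rm poly}$ and $\operatorname{Im}\Phi\ge-\eta x\ge-1$. By Lemma 3, Taylor polynomials of polynomial degree and length give any prescribed accuracy $2^{-\rm poly}$. Each panel therefore costs polynomial time. There are $(1+T)\,\mathrm{poly}\le2^{\rm poly}$ panels, so this accuracy suffices.

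For the last claim, a dyadic interval has a name of polynomial length, and panels are recognizable in polynomial time. After scaling, the real and imaginary parts of the output are sums, over these names, of polynomial-time computable integers. Each such sum is a difference of two #P functions. ∎

## 3. Examples of 2-D Layered Media Green's Functions

From now on $\gamma^2+\lambda^2=k^2$. We rescale lengths freely, since $G$ is invariant under a change of units.

**Example 1: Free Space.** For $x,y>0$, the "north" and "east" representations [2] are

$$
G_{\rm free}(x,y)=\frac i{4\pi}\int_{\mathbb R}\frac{e^{i\lambda x+i\gamma y}}{\gamma}d\lambda=\frac i{4\pi}\int_{\mathbb R}\frac{e^{i\lambda x+i\gamma y}}{\lambda}d\gamma . \tag{4}
$$

The next two examples have a core $|y|<\pi/2$ with wave number $k$, and $y=y'=0$. In the core, write $u_\pm$ as multiples of $\sin(\gamma(\pi/2\mp y)+\theta_\pm)$. Then (1) gives

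$$
g=\frac{\sin(\pi\gamma/2+\theta_+)\sin(\pi\gamma/2+\theta_-)}{\gamma\sin\pi\omega},\qquad \omega=\gamma+\frac{\theta_++\theta_-}{\pi}=\omega_0+\psi . \tag{5}
$$

Here $\omega_0$ describes a guide without leakage, and $\psi$ is a small correction. We record the size of $\psi$ by a number $\sigma>0$, and its phase by a constant $z$ with $|z|=1$ and $\operatorname{Re}z>0$.

**Example 2: Three Layers.** Both half-spaces have wave number $\sqrt{k^2+U^2}$, with $U\gg k$. The interface conditions give $\theta_\pm=i\operatorname{arsinh}(\gamma/U)$. We set

$$
\omega_0=\gamma,\qquad \sigma=\frac2{\pi kU},\qquad z=1 .
$$

**Example 3: Four Layers.** The wave numbers are $k_1=k_3=\sqrt{k^2-V^2}$, $k_2=k$ and $k_4=\sqrt{k^2+U^2}$. The ratios $V/k\in(0,1)$ and $U/k>0$ are fixed. The third layer is a barrier of thickness $d$. With $\kappa=\sqrt{V^2-\gamma^2}$, the interface conditions give

$$
\theta_-=\arcsin\frac\gamma V,\qquad \tan(\theta_+-\theta_-)=\frac{\varrho\sin2\theta_-}{1-\varrho\cos2\theta_-},\qquad \varrho=e^{-2\kappa d}\,\frac{\kappa+i\gamma_4}{\kappa-i\gamma_4}.
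$$

We set

$$
\omega_0=\gamma+\frac2\pi\arcsin\frac\gamma V,\qquad \sigma=\frac{2e^{-2Vd}}{\pi kV},\qquad z=-i\,\frac{V+iU}{V-iU}.
$$

**Example 4: A Weakly Scattering Stack.** Let $k(y)^2=k^2+q(y)$, where $k\ge2$ and $q$ is compactly supported in $y<0$ with $\|q\|_1\le1$. Take $y'=0$, $y\ge1$ and $x$ bounded.

On the path $0\to-i\to2k-i\to2k\to\infty$, we have $|\gamma|\ge1$ and $\int|\gamma|^{-2}|d\lambda|=O(1)$. The free kernel $ie^{i\gamma|y-y'|}/(2\gamma)$ is bounded by $1/(2|\gamma|)$. So the Born series converges on the path, and

$$
G=G_{\rm free}+\sum_{j\ge1}G_j[q,\dots,q],\qquad |G_j[q_1,\dots,q_j]|\le C2^{-j}\prod_i\|q_i\|_1, \tag{6}
$$

where $G_j$ is multilinear.

## 4. Analysis of the Lower Bounds

### 4.1. Three and Four Layers

In this subsection, the constants $C,c>0$ may depend on the fixed ratios of Example 3. Leakage will remove all but the lowest modes, and the digits of $x$ will prescribe the phases of those that remain.

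**The Mode Sum.** Define $\zeta_n^0$ by $\omega_0(\zeta_n^0)=n$, and put $\lambda_n^0=\sqrt{k^2-(\zeta_n^0)^2}$. Let $\epsilon_n$ be $1$ for odd $n$ and $0$ for even $n$.

**Lemma 5 (Mode Sum).** *In Example 2 or 3, let $k$ be large, $e^{-\sqrt k}\le\sigma\le k^{-30}$ and $x\ge1/(k\sigma)$. In Example 2, assume also $\operatorname{dist}(k,\mathbb Z)\ge1/4$. Then*

$$
G=\frac i\pi\sum_{n=1}^{n_*}\big(\epsilon_n+O(1/k)\big)\frac{e^{i\lambda_nx}}{\lambda_n}+O(k^Cx^{-1/2}),
$$

*where $ck\le n_*\le Ck$, $|\lambda_n|\ge1$ and $\operatorname{Im}\lambda_n\ge c\sigma n^2$. For $n\le k^{1/4}$,*

$$
\lambda_n=\lambda_n^0+iz\sigma n^2\big(1+O(1/k)\big).
$$

*Proof.* *Step 1: the phase.* In Example 2 put $\gamma_*=k$. In Example 3 choose $\gamma_*>0$ with $V/9\le\kappa(\gamma_*)\le V/8$ and $\omega_0(\gamma_*)\in\mathbb Z+\frac12$.

In Example 3, put $\tau=e^{-2Vd}$. Then $\sigma\le\tau\le2k^{-28}$ and $d=O(k^{-1/2})$. Within distance $3$ of $[0,\gamma_*]$ we have $\operatorname{Re}\kappa\ge V/10$, so $\varrho=O(\tau^{1/10})=O(k^{-2})$.

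Thus, in both examples, within distance $2$ of $[0,\gamma_*]$,

$$
|\psi|+|\theta_+-\theta_-|=O(k^{-2}),\qquad \omega'=1+O(1/k). \tag{7}
$$

For real $\gamma$ we also have

$$
\begin{aligned}
&\operatorname{Im}\psi\ge c|\psi|,\quad |\psi|\ge ck\sigma\gamma &&(0\le\gamma\le\gamma_*),\\
&\psi=izk\sigma\gamma\big(1+O(1/k)\big) &&(0\le\gamma\le2k^{1/4}).
\end{aligned} \tag{8}
$$

In Example 2 this is immediate. In Example 3 it follows from $\psi=2\gamma\kappa\varrho\,(1+O(k^{-2}))/(\pi V^2)$. Indeed,

$$
|\varrho|\ge\tau,\qquad \frac{\operatorname{Im}\varrho}{|\varrho|}=\frac{2\kappa\gamma_4}{U^2+V^2}\ge c,
$$

and $d(V-\kappa)\le d\gamma^2/V=O(1/k)$ in the second range.

*Step 2: the poles.* Let $\mathcal R$ be the rectangle $\frac12\le\operatorname{Re}\gamma\le\gamma_*$, $|\operatorname{Im}\gamma|\le1$. By (7), $\omega$ is injective on $\mathcal R$, and

$$
\omega(\gamma)=\omega_0(\operatorname{Re}\gamma)+i\operatorname{Im}\gamma+O(1/k).
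$$

So $|\sin\pi\omega|\ge c$ and $g=O(1)$ on $\partial\mathcal R$. By Rouché's theorem, the zeros of $\sin\pi\omega$ in $\mathcal R$ are points $\zeta_n$ with $\omega(\zeta_n)=n$, for $1\le n\le n_*=\lfloor\omega_0(\gamma_*)\rfloor$.

Put $\lambda_n=\lambda(\zeta_n)$, using the principal square root. Since $\omega(\zeta_n)-\omega(\zeta_n^0)=-\psi(\zeta_n^0)$ and $c\sqrt k\le\lambda_n^0\le k$,

$$
\zeta_n-\zeta_n^0=-\psi(\zeta_n^0)\big(1+O(1/k)\big),\qquad \lambda_n-\lambda_n^0=\frac{\zeta_n^0\psi(\zeta_n^0)}{\lambda_n^0}\big(1+O(1/k)\big).
$$

Together with (8) and $\zeta_n^0=n(1+O(1/k))$, this proves the claims about $\lambda_n$. It also gives $\operatorname{Im}\zeta_n<0$. By (5) and (7), the residue in the variable $\lambda$ is

$$
\operatorname*{Res}_{\lambda_n}g=\frac{\sin^2\big(n\pi/2+(\theta_+-\theta_-)/2\big)}{\pi\omega'(\zeta_n)\lambda_n}=\frac{\epsilon_n+O(1/k)}{\pi\lambda_n}.
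$$

*Step 3: the rest of the real axis.* We show that outside the interval $\frac12\le\gamma\le\gamma_*$, the supremum and total variation of $g$ on $\lambda\ge0$ are $O(k^C\sigma^{-1/4})$.

Within distance $1/4$ of $[0,\frac12]\cup i[0,1]$ in the $\gamma$ plane, (5) is analytic and bounded. For $\gamma=it$ with $t\ge1$,

$$
g=\frac{(1+r_+e^{-\pi t})(1+r_-e^{-\pi t})}{2t\,(1-r_+r_-e^{-2\pi t})},
$$

where $r_\pm$ are the reflection coefficients at the faces of the core.

- In Example 2, $r_\pm=(t+i\gamma_1)/(t-i\gamma_1)$. This moves monotonically along an arc of the unit circle, and then along $[0,1]$.
- In Example 3, $r_-=(t-\kappa)/(t+\kappa)$ is monotone and $r_+=(r_-+\varrho)/(1+r_-\varrho)$. Here $\varrho$ is the product of a monotone function bounded by $\tau$ and a factor that moves as in Example 2.

In both cases $|r_\pm|\le1$, and $r_\pm$ have variation $O(1)$. So $tg$ and $g$ have supremum and variation $O(1)$.

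In Example 3 the interval $0\le\lambda\le\lambda(\gamma_*)$ remains. There $\operatorname{Re}\kappa\le V/8$. The unnormalized transfer matrices and their $\lambda$-derivatives are $O(k^C)$ for the core and $O(k^C\tau^{-1/16})$ for the barrier. By conservation of flux, the Wronskian $\mathcal W=(u_+'+i\gamma_1u_+)(-\pi/2)$ satisfies

$$
\operatorname{Im}\big(\mathcal W\,\overline{u_+(-\pi/2)}\big)\ge\gamma_4\ge U .
$$

Hence $1/\mathcal W=O(k^C\tau^{-1/16})$. Differentiating (1) now gives $|g|+|\partial_\lambda g|\le k^C\tau^{-1/4}(1+|\gamma_1|^{-1})$, where the term $|\gamma_1|^{-1}$ is needed only for the derivative. That term has integral $O(1)$, which proves the claim.

*Step 4: deformation.* There are no real poles, so $\Gamma$ may be taken along the real axis. Integration by parts bounds the pieces of Step 3 by $O(k^C\sigma^{-1/4}/x)=O(k^Cx^{-3/4})$.

On the remaining piece, deform the integral containing $e^{i\lambda x}$ to the lower half of $\partial\mathcal R$, and the one containing $e^{-i\lambda x}$ to the upper half. Only the first deformation crosses poles, and it produces the stated sum. On $\mathcal R$,

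$$
|\operatorname{Im}\lambda|\ge\frac{|\operatorname{Im}\gamma|}{4k},\qquad \Big|\frac{d\lambda}{d\gamma}\Big|\le\frac{2k}{|\operatorname{Im}\gamma|^{1/2}},
$$

and $\operatorname{Im}\lambda$, $\operatorname{Im}\gamma$ have opposite signs. So the boundary integrals are $O(k^Cx^{-1/2})$. ∎

**The Dispersion Relation.** On a fixed disc $|t|\le c$, the equation $\omega_0(kw)=kt$ has an odd analytic solution $w=t+O(1/k)$, which is real for real $t$. Therefore $\lambda_n^0=kF(n/k)$, with $F$ even and $F(t)=\sqrt{1-t^2}+O(1/k)$. Cauchy's estimates give

$$
\lambda_n^0=k+2\pi\sum_{j\ge1}\beta_jn^{2j},\qquad 2\pi k^{2j-1}\beta_j=(-1)^j\binom{1/2}{j}+O(C^j/k). \tag{9}
$$

The $\beta_j$ are real and do not depend on $\sigma$. They are computable in polynomial time by reversion of power series. Recall that $|\binom{1/2}{j}|\asymp j^{-3/2}$.

**Encoding a Counting Problem.** Given integers $a_0,\dots,a_m\in[1,2^m)$, let $Z$ be the number of sets $I\subset\{1,\dots,m\}$ with $\sum_{i\in I}a_i=a_0$. Computing $Z$ is #P-hard, and deciding whether $Z>0$ is NP-hard, because the reduction from 3-SAT in [17, §34.5.5] preserves the number of solutions. The bound $2^m$ is arranged by adding items larger than $a_0$.

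Let $p_1,\dots,p_m$ be the first $m$ primes greater than $3$, and put $Q=\prod p_i$ and $N=Q^{10}$. Define

$$
f(n)=\sum_{i=1}^mf_i(n^2)-a_0,\qquad f_i(t)=\begin{cases}0,&t\equiv1\pmod{p_i},\\ a_i,&t\equiv4\pmod{p_i},\\ 2^m,&\text{otherwise.}\end{cases}
$$

Then $f$ has period $Q$, and $|f|\le m2^m\le Q$. By the Chinese remainder theorem, $f$ vanishes on exactly $2^mZ$ classes modulo $Q$. Write $\|\cdot\|$ for the distance to the nearest integer.

**Lemma 6 (Polynomial Phase).** *There is $J=J(m)$, with $m\le J\le m^{O(1)}$, for which one can compute in polynomial time rationals $c_1,\dots,c_J$ such that*

$$
\Big\|\sum_{j=1}^Jc_jn^{2j}-Q^{-12}f(n)n^2\Big\|\le\frac1N\qquad(n=1,\dots,N).
$$

*Proof.* Let $h=\lceil\log_2(mN^3)\rceil$. For each residue $v$ modulo $p_i$, put

$$
E_{i,v}(t)=\big(1-(t-v)^{h(p_i-1)}\big)^h .
$$

For integer $t$, Fermat's theorem shows that $E_{i,v}(t)$ is congruent modulo $p_i^h$ to $1$ if $t\equiv v\pmod{p_i}$, and to $0$ otherwise. Choose $\alpha_{i,v}\in p_i^{-h}\mathbb Z$ within $2^{-h}$ of $Q^{-12}f_i(v)$, and set

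$$
\sum_jc_jt^j=t\Big(\sum_{i,v}\alpha_{i,v}E_{i,v}(t)-Q^{-12}a_0\Big).
$$

At $t=n^2$, the error modulo $1$ is at most $mN^22^{-h}\le1/N$. We may take $J=h^2p_m$. ∎

**Choosing the Medium and the Range.** Let $m$ be large. Take $k\in[N^{10J},2N^{10J}]$, and put $X=k^{2J}$. Choose $U$ in Example 2, or $d$ in Example 3, so that

$$
\sigma X=Q^{-16}\big(1+O(1/k)\big).
$$

Such a medium has a rational description of polynomial length. In unscaled units the core has a fixed rational wave number $k_2$ and an integer thickness $d_2$, so that $k=k_2d_2/\pi$. The one remaining parameter is then rounded. In Example 2 we take $k_2=1$, which also lets us arrange $\operatorname{dist}(k,\mathbb Z)\ge1/4$. The medium depends only on $m$.

By (9), $cJ^{-3/2}\le k^{2j-1}|\beta_j|\le C$ for $j\le J$. In the order $j=J,J-1,\dots,1$, choose $\xi_j\in[0,1/|\beta_j|]$ with

$$
(X+\xi_J+\dots+\xi_j)\beta_j\equiv c_j\pmod 1,
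$$

and let $x=X+\sum\xi_j$. The choices made after $\xi_j$ change $x\beta_j$ by only $O(J^{3/2}k^{-2})$. Therefore

$$
\|x\beta_j-c_j\|=O(1/k)\quad(j\le J),\qquad x=X\big(1+O(k^{-1/2})\big). \tag{10}
$$

These bounds persist when the computation is done with polynomially many bits and the unscaled range is rounded to a rational.

For $n\le N$, (9) and (10) give

$$
\Big\|\frac{x(\lambda_n^0-k)}{2\pi}-\sum_{j\le J}c_jn^{2j}\Big\|\le\frac{CJN^{2J}}k+CXk\sum_{j>J}\Big(\frac{CN^2}{k^2}\Big)^j\le\frac1N .
$$

The hypotheses of Lemma 5 hold. Combining it with Lemma 6, we get

$$
-i\pi ke^{-ikx}G=\sum_{n\ge1,\ n\text{ odd}}e^{-w(n)n^2}+O(1),\qquad w(n)=Q^{-16}\big(z-2\pi iQ^4f(n)\big). \tag{11}
$$

To check the error, note that each term with $n\le N$ is reproduced within $O(1/N)$. The terms with $n>N$, on either side, total $O(Q^8e^{-cQ^4}+k^2e^{-c\sqrt k/Q^{16}})$. The remainder of Lemma 5 contributes $O(k^{C+1-J})$.

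**Reading Off the Count.** Split the sum in (11) into the $Q$ odd classes modulo $2Q$. On each class $w$ is constant, and $t\mapsto e^{-wt^2}$ has variation $|w|/\operatorname{Re}w=O(Q^5)$ on $[0,\infty)$. So the class contributes

$$
\frac1{2Q}\int_0^\infty e^{-wt^2}dt+O(Q^5)=\frac{\sqrt\pi}{4Q\sqrt w}+O(Q^5).
$$

If $f\ne0$ on the class, this is $O(Q^5)$. Each of the $2^mZ$ classes with $f=0$ has main term $\sqrt\pi Q^7/(4\sqrt z)$. Hence

$$
|G|=\mathcal N_m\big(Z+O(2^{-m}/Q)\big),\qquad \mathcal N_m=\frac{2^mQ^7}{4\sqrt\pi\,k}.
$$

This proves the first part of the following theorem.

**Theorem 2.** *Consider either (A) symmetric three-layer media, with the thickness and outer wave number as inputs, or (B) four-layer media with any fixed rational wave numbers $0<k_1=k_3<k_2<k_4$, with the thicknesses as inputs. Put the source and target on the midline of the second layer.*

**(1)** *For every large $m$, one can compute in time $m^{O(1)}$ such a medium and a number $\mathcal N_m\ge2^{-m^{O(1)}}$ with the following property. From any instance $a_0,\dots,a_m$ one can compute in polynomial time a range $x$ at which*

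$$
\big|\,|G|/\mathcal N_m-Z\,\big|\le2^{-m}.
$$

**(2)** *Evaluating $G$ is #P-hard. Computing $|G|$ with error at most $|G|/2+2^{-b}$ is NP-hard.*

**(3)** *Suppose a polynomial-time algorithm evaluates $G$ with the help of a polynomial-size table, which may depend in any way on the medium, $s$ and $b$. Then $\mathrm{NP}\subset\mathrm{P/poly}$.*

*Proof of (2) and (3).* Take $b=m^{O(1)}$ with $2^{-b}\le\mathcal N_m/10$. An evaluation of $G$ gives $Z$ by rounding, and the weaker approximation separates $Z=0$ from $Z\ge1$. Since the medium depends only on $m$, the tables for the polynomially many possible values of $s$ serve as advice for all instances of size $m$. ∎

**Remark.** By Theorems 1 and 2, the three-layer problem is polynomial-time equivalent to #P. Thus, unless $\mathrm{FP}=\#\mathrm P$, the Green's function of all $L$-layer media can be evaluated in polynomial time if and only if $L\le2$.

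### 4.2. The Exponent of the Thickness

The randomized strong exponential time hypothesis (SETH) [18] says that no $\delta>0$ admits, for every $w$, a randomized $O(2^{(1-\delta)n})$ algorithm for $w$-SAT in $n$ variables. Calabro, Impagliazzo, Kabanets and Paturi [19] proved that the hypothesis is unchanged if the formulas are promised to have at most one satisfying assignment.

Fix such a formula and an integer $a>w$. Constants now depend on $w$ and $a$, and $n$ is large.

**Periodic Filters.** Split the variables into $a$ groups of size at most $\lceil n/a\rceil$. Choose distinct primes $p_1,\dots,p_a$ between $2^{\lceil n/a\rceil+1}$ and $2^{\lceil n/a\rceil+2}$. Put $Q=\prod p_i$ and $k=100Q=\Theta(2^n)$. Number the assignments of each group $1,2,\dots$. An integer $\nu$ *encodes* assignment $t$ of group $i$ if $\nu\equiv\pm t\pmod{p_i}$.

For each set of $w$ groups, define a filter $F:\mathbb Z\to\{0,1\}$. It equals $1$ exactly when $\nu$ encodes an assignment of each of these groups, and these assignments satisfy every clause contained in them. List the filters as $F_1,\dots,F_\ell$, repeating one if necessary to make $\ell$ odd.

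Each $F_j$ is even, vanishes at $0$, and has a period $Q_j=O(2^{wn/a})$. The product $\prod F_j$ vanishes identically if the formula is unsatisfiable. Otherwise it equals $1$ on exactly $2^a$ classes modulo $Q$.

Write $F_j(\nu)=\sum_{t=0}^{Q_j-1}\hat F_j(t)e^{2\pi i\nu t/Q_j}$, where the $\hat F_j(t)$ are real and lie in $[-1,1]$. Define a group of thin layers by

$$
q_j(y)=k\sum_t\hat F_j(t)\,\mathbf 1\Big\{\Big|y+2\pi j-\frac{\pi t}{Q_j}\Big|<\frac1{2k}\Big\}.
$$

The $q_j$ are supported in the disjoint intervals $I_j=-2\pi j+[-1,\pi+1]$. They satisfy $\|q_j\|_1,\|q_j\|_\infty\le k$, and

$$
\int q_j\,dy=0,\qquad \int q_j(y)e^{\pm2i\nu y}dy=\frac{\sin(\nu/k)}{\nu/k}F_j(\nu)\quad(\nu=1,2,\dots). \tag{12}
$$

**Multiplying the Filters by Multiple Scattering.** Let $u(x,y)$ be the sum of $G_\ell[q_{j_1},\dots,q_{j_\ell}]$ over all orderings of $1,\dots,\ell$. For $S\subset\{1,\dots,\ell\}$, let $G^S$ be the Green's function of Example 4 with $q=\varepsilon\sum_{j\in S}q_j$, where $\varepsilon=2^{-n^3}$. By (6) and inclusion-exclusion,

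$$
u=\varepsilon^{-\ell}\sum_S(-1)^{\ell-|S|}G^S+O(\varepsilon k^{\ell+1}). \tag{13}
$$

The function $u$ is given by (1) with $g$ replaced by $ie^{i\gamma y}R(\gamma)/(2\gamma)$, where

$$
R(\gamma)=\Big(\frac i{2\gamma}\Big)^{\ell}\sum_{\rm orderings}\int\prod_{i=1}^\ell q_{j_i}(t_i)\;e^{i\gamma(-t_1+|t_1-t_2|+\dots+|t_{\ell-1}-t_\ell|-t_\ell)}\,dt .
$$

For a fixed ordering, the path length in the exponent is a positive linear function on $\prod I_{j_i}$, with coefficients in $\{0,\pm2\}$. So the integral factors. By (12) it vanishes if some coefficient is $0$.

The surviving orderings are those that reverse direction at every group. Their number $E_\ell$ is positive, since we may put the deepest $(\ell+1)/2$ groups in the odd positions. Thus, for integers $\nu\ge1$,

$$
R(\nu)=E_\ell\Big(\frac{ik\sin(\nu/k)}{2\nu^2}\Big)^{\ell}\prod_jF_j(\nu). \tag{14}
$$

Each $q_j$ has a primitive supported in $I_j$. One integration by parts in each variable therefore removes the factor $\gamma^{-\ell}$, and gives

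$$
R(\gamma)=\int_0^{H}e^{i\gamma t}d\mu(t),\qquad \|\mu\|\le k^C,
$$

with a complex measure $\mu$ and an integer $H$ depending only on $\ell$. Using first the north and then the east representation in (4), we obtain

$$
u(x,y)=\int G_{\rm free}(x,y+t)\,d\mu(t)=\frac i{4\pi}\int_{\mathbb R}R(\gamma)\frac{e^{i\lambda x+i\gamma y}}\lambda\,d\gamma. \tag{15}
$$

**Sampling at the Integers.** Fix $x=5(H+4)$ and $P=n^2$. Introduce the window

$$
\chi(\gamma)=\cos^{2P}\Big(\frac{\gamma-k/2}{2k}\Big)=\sum_{|j|\le P}\chi_je^{ij\gamma/k},\qquad\sum|\chi_j|=1 .
$$

For $2\le y\le3$, define

$$
\Sigma(y)=\sum_{r=0}^{x-1}\sum_{|j|\le P}\chi_j\,u(x,\,y+2\pi r+j/k).
$$

By (15),

$$
\Sigma(y)=\frac i{4\pi}\int_{\mathbb R}\chi(\gamma)R(\gamma)\frac{e^{i\lambda x+i\gamma y}}{\lambda}\,\frac{e^{2\pi i\gamma x}-1}{e^{2\pi i\gamma}-1}\,d\gamma .
$$

Let $\alpha_\pm=k/2\pm(k/4+1/2)$. These are half-integers. Outside $[\alpha_-,\alpha_+]$ we have $\chi\le e^{-P/64}$ for $|\gamma|\le2k$, and $|e^{i\lambda x}|\le e^{-|\gamma|/2}$ for $|\gamma|>2k$. So that part of the integral is $O(k^Ce^{-P/64})$.

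On $[\alpha_-,\alpha_+]$, indent the path below the integers and split the numerator $e^{2\pi i\gamma x}-1$ into its two terms. Move the first integral up to $\operatorname{Im}\gamma=P$ and the second down to $\operatorname{Im}\gamma=-P$.

In this rectangle, $\operatorname{Im}\lambda$ has the opposite sign to $\operatorname{Im}\gamma$, and

$$
\tfrac15|\operatorname{Im}\gamma|\le|\operatorname{Im}\lambda|\le2|\operatorname{Im}\gamma|,\qquad |\chi(\gamma)|\le2\chi(\operatorname{Re}\gamma).
$$

By the choice of $x$, each integrand is at most $k^C\chi(\operatorname{Re}\gamma)e^{-|\operatorname{Im}\gamma|}$ on its new path, including the vertical sides. Only the first deformation crosses poles, so

$$
\Sigma(y)=\sum_{\alpha_-<\nu<\alpha_+}B_\nu e^{i\nu y}+O(k^Ce^{-P/64}),\qquad B_\nu=\frac{i\chi(\nu)R(\nu)e^{i\lambda(\nu)x}}{4\pi\lambda(\nu)} .
$$

If the formula is unsatisfiable, all $B_\nu$ vanish by (14), and $|\Sigma|\le e^{-P/100}$.

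If it is satisfiable, at most $K=51\cdot2^a$ of the $B_\nu$ are nonzero. One of these has $|\nu-k/2|\le Q/2$, and hence $|B_\nu|\ge k^{-C}e^{-P/10^4}$. The numbers $e^{i\nu/k}$ are separated by at least $1/(2k)$. So the Vandermonde matrix of the nonzero terms, which has order at most $K$, has an inverse of norm at most $k^C$. It follows that

$$
\max_{0\le j<K}|\Sigma(2+j/k)|\ge e^{-P/1000}.
$$

Thus $K$ values of $\Sigma$, each known within $e^{-P}$, decide satisfiability.

To state the result, let $h$ be the length of the smallest interval containing $y$, $y'$ and all interfaces. Put $D=k_{\max}(x+h)$. This is the optical size of the whole configuration, and $T\le D$.

**Theorem 3.** *Assume randomized SETH, and let $\delta>0$. When the number of layers is part of the input, no algorithm evaluates $G$ in $(1+D)^{1-\delta}(s+b)^{O(1)}$ operations. In particular, $1+T$ in Theorem 1 cannot be replaced by $(1+T)^{1-\delta}$. This remains true for media with $k_{\max}/k_{\min}$ below any fixed number greater than $1$.*

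*Proof.* Suppose there is such an algorithm, with $\delta<1$ and exponent $C_0\ge2$ on $s+b$. Given $w$, choose $a\ge2C_0w/\delta$.

By (13), the required values of $\Sigma$ follow from $n^{O(1)}$ evaluations of the functions $G^S$, with $b=O(n^3)$. Each medium has $O(2^{wn/a})$ layers and contrast $1+O(\varepsilon)$, and each configuration has $D=O(2^n)$.

Keep the outer wave number $k$ exact, and round the other data to $n^{O(1)}$ bits. The effect of rounding the medium is negligible by (6). The effect of rounding the target is negligible because the same series, with the decaying factor $e^{i\gamma y}$, gives $\partial_yG^S=O(k^C)$ for $y\ge1$. Thus $s=2^{wn/a}n^{O(1)}$, and the inputs can be constructed in time $2^{2wn/a}n^{O(1)}$.

The total time is

$$
2^{(1-\delta)n+C_0wn/a}\,n^{O(1)}=O(2^{(1-\delta/3)n}).
$$

The exponent does not depend on $w$. By [19], this contradicts SETH. ∎

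## 5. Conclusion and Generalization

**Theorem 4.** *Theorems 1, 2 and 3 also hold for the three-dimensional Green's function $\frac1{2\pi}\int_\Gamma gJ_0(\lambda x)\lambda\,d\lambda$, where $x$ is the horizontal distance.*

*Proof.* Write the two Hankel functions of order zero as $(2/\pi t)^{1/2}e^{\pm i(t-\pi/4)}\mathfrak h_\pm(t)$. Their power series and asymptotic expansions [20, Ch. 10] show that the $\mathfrak h_\pm$ are analytic and bounded for $|\arg t|\le3\pi/4$, and equal $1+O(1/|t|)$ there. They are also computable in polynomial time and have bounded variation on $(0,\infty)$.

For $x>0$, the three-dimensional function is (1) with the extra amplitude

$$
(2\pi x)^{-1/2}e^{\mp i\pi/4}\sqrt\lambda\;\mathfrak h_\pm(\lambda x).
$$

*Theorem 1.* For $\Lambda\rho\ge1$, the proof of Lemma 1 now gives $O(\Lambda^{-1/2}\rho^{-3/2})$. On the two short vertical pieces, $\lambda J_0(\lambda x)=O(\Lambda)$. Add the condition $|I|\le|c-i\eta|/8$ to Definition 1. This adds polynomially many panels and keeps each disc in $|\arg\lambda|\le3\pi/4$, so the amplitude can be included in $A$. For $x=0$, include $\lambda/2$ instead.

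*Theorem 2.* The factor $\sqrt\lambda\,\mathfrak h_\pm$ is $O(\sqrt k)$ on $\mathcal R$, and equals $\sqrt k(1+O(1/k))$ at the poles with $n\le k^{1/4}$. Step 3 of Lemma 5 survives with a larger $C$, because on the unbounded piece $\sqrt\lambda/t$ decreases to zero. So the proof goes through with $\mathcal N_m$ multiplied by $(k/2\pi X)^{1/2}$ and by the known factor from the change of units.

*Theorem 3.* Because of the decay of $e^{i\gamma y}$, (6) holds with $k^C$ in place of $C$. The east representation becomes

$$
\frac i{8\pi}\int_{\mathbb R}H_0^{(1)}(\lambda x)e^{i\gamma y}d\gamma .
$$

This replaces $1/\lambda$ in (15) by a constant times $\lambda^{-1/2}\mathfrak h_+(\lambda x)$. The later estimates change only by powers of $k$. ∎

For the media considered here, distance from the source costs only a polylogarithmic factor, while thickness is an obstacle to every algorithm under the stated complexity assumptions. The results concern worst-case bit complexity. We have not optimized the polynomial in Theorem 1 or implemented the algorithm.

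Two questions remain open. Our three-layer instances need large contrast, so we do not know the complexity of a single slab of fixed materials. Theorem 3 uses a number of layers that is a small power of $T$, so the best exponent of $T$ for a fixed number of layers is also undetermined.

## References

[1] W. C. Chew, *Waves and Fields in Inhomogeneous Media*, IEEE Press, 1995.

[2] M. H. Cho, J. Huang, Adapting free-space fast multipole method for layered media Green's function: algorithm and analysis, arXiv:1902.08250.

[3] Y. L. Chow, J. J. Yang, D. G. Fang, G. E. Howard, A closed-form spatial Green's function for the thick microstrip substrate, IEEE Trans. Microw. Theory Tech. 39 (1991) 588–592.

[4] M. I. Aksun, A robust approach for the derivation of closed-form Green's functions, IEEE Trans. Microw. Theory Tech. 44 (1996) 651–658.

[5] M. O'Neil, L. Greengard, A. Pataki, On the efficient representation of the half-space impedance Green's function for the Helmholtz equation, Wave Motion 51 (2014) 1–13.

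[6] J. Lai, L. Greengard, M. O'Neil, A new hybrid integral representation for frequency domain scattering in layered media, Appl. Comput. Harmon. Anal. 45 (2018) 359–378.

[7] W. Zhang, B. Wang, W. Cai, Exponential convergence for multipole and local expansions and their translations for sources in layered media: 2-D acoustic wave, arXiv:1809.07716.

[8] L. Xia, P. Wang, G. Liu, B. Wang, A wideband fast multipole method with error analysis for Helmholtz scattering in the half-plane, arXiv:2612.46469.

[9] D. Huybrechs, S. Vandewalle, On the evaluation of highly oscillatory integrals by analytic continuation, SIAM J. Numer. Anal. 44 (2006) 1026–1048.

[10] A. Gibbs, D. P. Hewett, D. Huybrechs, Numerical evaluation of oscillatory integrals via automated steepest descent contour deformation, arXiv:2307.07261.

[11] G. A. Hiary, A nearly-optimal method to compute the truncated theta function, its derivatives, and integrals, Ann. of Math. 174 (2011) 859–889.

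[12] J.-Y. Cai, X. Chen, R. Lipton, P. Lu, On tractable exponential sums, arXiv:1005.2632.

[13] K. L. Manders, L. Adleman, NP-complete decision problems for binary quadratics, J. Comput. System Sci. 16 (1978) 168–184.

[14] D. A. Plaisted, New NP-hard and NP-complete polynomial and integer divisibility problems, Theoret. Comput. Sci. 31 (1984) 125–138.

[15] S. Toda, PP is as hard as the polynomial-time hierarchy, SIAM J. Comput. 20 (1991) 865–877.

[16] V. Y. Pan, Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding, J. Symbolic Comput. 33 (2002) 701–733.

[17] T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein, *Introduction to Algorithms*, 3rd ed., MIT Press, 2009.

[18] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001) 367–375.

[19] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi, The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs, J. Comput. System Sci. 74 (2008) 386–393.

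[20] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, C. W. Clark (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.
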